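# The local oracle property of robust pairwise fusion with many subgroups and high-dimensional covariates

Claude

*Autonomous unpublished manuscript*

Patients with the same cancer often belong to latent subgroups, which can be sought by robust M-regression with concave fusion and sparsity penalties. Cheng, Feng, Li, and Wu showed that the oracle estimate is a local minimizer of this objective with high probability. With $n$ subjects and $q$ active covariates among $p$, their theorem allows few subgroups and needs a sparsity tuning parameter of larger order than $q/\sqrt n$. In this study, we improve the theorem for convex losses with bounded scores, independent errors with smooth densities, and bounded, nondegenerate fixed designs. Up to logarithms, $q$ may grow like $n^{1/2}$ for Huber loss and $n^{1/3}$ for $L_1$ loss. If the errors are identically distributed within each subgroup, then tuning and active coefficients of order $\sqrt{\log p/n}$ suffice as $p\to\infty$, for any number of sufficiently separated subgroups, even a number proportional to $n$. Otherwise an explicit bias term, assumed to be $o(1/q)$, is added to this rate. Counterexamples for $L_1$ and Huber losses show that the order of the bias term cannot be reduced and that the exponent $1/2$ cannot be exceeded.

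**KEYWORDS**
incidental parameters, oracle property, penalized fusion, robust estimation, subgroup analysis

## 1 | INTRODUCTION

Cancer patients with similar recorded characteristics can have very different outcomes. One way to describe this is to give each subject a latent intercept and to regard subjects with equal intercepts as a subgroup. In genomic studies, the intercepts have to be estimated together with a sparse high-dimensional regression, often from heavy-tailed responses. The subgroups need be neither few nor large.

Several penalization methods have been proposed for this model. Ma and Huang[1] introduced concave pairwise fusion with least squares, and Zhang et al[2] used median regression. Cheng et al[3] combined a general M-loss with variable selection, and Xu et al[4] recently treated censored responses. The central result in these studies is a local oracle property: the estimate computed with knowledge of the true structure is a local minimizer of the penalized objective. The conditions of Ma and Huang, Cheng et al, and Xu et al all force the number of subgroups $K_0$ to be $o(n^{1/3})$. Cheng et al further require the sparsity tuning parameter, and hence the active coefficients, to dominate $\sqrt{q(K_0+q)/n}$. Without subgroups, the information-theoretic order is $\sqrt{\log p/n}$.[5] Oracle properties in that setting are available for smooth robust losses and smoothed quantile loss under random designs.[6,7]

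The difficulty with many subgroups is the incidental parameter problem.[8] Small subgroups have poorly estimated intercepts, and a nonlinear score can turn these errors into bias. The closest results come from panel quantile regression with a fixed number of covariates. For $K_0$ groups of size $m$, Galvao et al[9] obtained unbiased asymptotic normality when $K_0(\log m)^2/m\to0$, and Chiang and Wu[10] studied bias correction. For location models with fixed $m$, Arellano et al[11] showed that the profile score has mean exactly zero, so that the slope is estimated at the parametric rate; see also Graham et al.[12] The oracle property needs more than this identity. The score must be controlled along exponentially many covariates, at an estimate of growing dimension, and for subgroups of very different sizes.

In this article, we obtain such control for convex losses with bounded scores, smooth error densities, and bounded, nondegenerate fixed designs. First, when errors are identically distributed within subgroups, we remove $K_0$ from the conditions for variable selection. In general, $K_0$ enters them only through an explicit bias term. Second, we remove the polynomial factor in $q$ from the tuning condition, for $q$ up to about $n^{1/2}$ with Huber loss and $n^{1/3}$ with any bounded score. Third, we prove that the order of the bias term and the exponent $1/2$ cannot be improved. The main tools are a linear approximation of the mean profile score and a concentration inequality for its increments. Both hold uniformly over all subgroup sizes, and to our knowledge they are new in this form.

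## 2 | METHODS

Consider $n$ independent subjects with fixed covariates $x_i\in\mathbb R^p$ and responses

$$y_i=\mu_i+x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

We study the objective function of Cheng et al[3] without modification:

$$Q(\mu,\beta)=\frac1n\sum_{i=1}^n\rho(y_i-\mu_i-x_i^T\beta)+\sum_{i<j}P_{\lambda_1,\gamma}(|\mu_i-\mu_j|)+\sum_{j=1}^pP_{\lambda_2,\gamma}(|\beta_j|). \tag{2}$$

Here $\rho$ is a convex loss with right derivative $\psi$ and left derivative $\psi_-$. Examples are $L_1$ loss, with $\rho(t)=|t|$, and Huber loss, with $\psi(t)=\max\{-\xi,\min(t,\xi)\}$ for a fixed $\xi>0$.

The penalty is SCAD[13] or MCP[14] with fixed $\gamma$. Both are nondecreasing, constant on $[\gamma\lambda,\infty)$, and bounded above by $\lambda t$, and both satisfy $P_{\lambda,\gamma}(t)/t\to\lambda$ as $t\downarrow0$.

## 3 | ASYMPTOTIC PROPERTIES

First, let $G_1,\dots,G_{K_0}$ be the true subgroups, with sizes $n_k$, intercepts $\alpha_k^0$, and $n\times K_0$ indicator matrix $G$. Put $b_n=\min_{k\ne l}|\alpha_k^0-\alpha_l^0|$, with $b_n=\infty$ if $K_0=1$. Let $A$ be the support of the true coefficient $\beta^0$, with $q=|A|\ge1$. Write $X_j$ for the $j$th column of the design, $X_A$ for the active columns, and $\Pi$ for the projection that subtracts subgroup means.

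The oracle estimate is defined by

$$(\tilde\alpha,\tilde\beta_A)\in\arg\min_{\alpha,\beta_A}\sum_{k=1}^{K_0}\sum_{i\in G_k}\rho(y_i-\alpha_k-x_{i,A}^T\beta_A),\qquad \tilde\mu=G\tilde\alpha,\quad\tilde\beta_{A^c}=0. \tag{3}$$

If there are several minimizers, we take the smallest $\|\beta_A\|_2$ and then the smallest intercepts.

### 3.1 | Oracle property with many subgroups

We use the following conditions, in which $C_0\ge1$ is a constant.

**(C1)** The loss $\rho$ is convex with unique minimizer $0$, and $\omega=\psi(\infty)-\psi(-\infty)<\infty$. For some $\kappa\in[0,1]$, $|\psi(s)-\psi(t)|\le C_0|s-t|^\kappa$ for all $s\neq t$.

**(C2)** The errors are independent with $\mathrm E\psi(\varepsilon_i)=0$. Each has a $C_0$-Lipschitz density $f_i$ with $f_i(0)\ge1/C_0$ and $\int(f_i')^2/f_i\le C_0$.

**(C3)** We have $|x_{ij}|\le C_0$ and $\lambda_{\min}(n^{-1}X_A^T\Pi X_A)\ge1/C_0$.

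Every bounded score has $\kappa=0$, and Huber loss has $\kappa=1$. Condition (C2) requires no moments. It covers suitably centered normal, Laplace, Student, and Cauchy errors, and finite normal mixtures.

Let $\mathcal H$ be the set of $k$ for which the errors in $G_k$ are *not* identically distributed, and define

$$B_n=\Big(\frac1n\sum_{k\in\mathcal H}\frac1{n_k}\Big)^{1/2}.$$

Thus $B_n=0$ if each subgroup has its own error law, which may be skewed. For subgroups of equal size, $B_n\le K_0/n$ always holds.

**(C4)** We have $q^{3+\kappa}(\log n)^8=o(n^{1+\kappa})$ and $qB_n\to0$.

Finally, let $a_k$ be the smallest minimizer of $\sum_{i\in G_k}\rho(\varepsilon_i-a)$, and let $t_n$ be any sequence with $P(\max_k|a_k|>t_n)\to0$. When $\min_kn_k/\log n\to\infty$, inequality (9) in the Appendix allows $t_n=C\sqrt{\log n/\min_kn_k}$. For arbitrary sizes, any high-probability bound on $\max_i|\varepsilon_i|$ will do.

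**Theorem 1.** *Under Conditions (C1)–(C4), there is a constant $C_*$, depending only on $\rho$ and $C_0$, with the following property. Suppose that*

$$\lambda_2\ge C_*\Big(\sqrt{\frac{\log p}n}+B_n\Big),\qquad n\lambda_2^2\to\infty,\qquad\min_{j\in A}|\beta_j^0|\ge(\gamma+1)\lambda_2,$$

*that $nn_k\lambda_1>\omega$ whenever $n_k\ge2$, and that at least one of the following holds:*

$$\text{(S1)}\quad b_n>\gamma\lambda_1+2t_n+C_*\sqrt q\Big(\sqrt{\frac{\log n}n}+B_n\Big);\qquad\qquad\text{(S2)}\quad nK_0^3\lambda_1^2\to0.$$

*Then, for either SCAD or MCP,*

$$P\big\{(\tilde\mu,\tilde\beta)\text{ is a local minimizer of (2)}\big\}\to1.$$

*Moreover, $\|\tilde\beta-\beta^0\|_\infty=O_P\big(\sqrt{\log(2q)/n}+B_n\big)$.*

The proof is in Appendix B. When $B_n=0$, the conditions on $\lambda_2$ and $\beta^0$ do not involve the partition. Under (S1), for example, there may be $n/2$ subgroups of size two, although no intercept is then consistently estimated.

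For comparison, we use Assumptions A1–A5 of Cheng et al as listed in the preprint version of their article.[15] Their eigenvalue assumption implies $n_k\ge cn$ for all $k$, and so forces $K_0$ to be bounded.

| | Cheng et al[3] | Theorem 1 |
|---|---|---|
| Subgroups | $K_0=O(n^{c_1})$, $c_1<1/3$; bounded under A1 | any number if $B_n=0$ |
| Active covariates | $q=O(n^{c_1})$ | $q\log^2n=o(\sqrt n)$ for Huber; $q^3\log^8n=o(n)$ for $L_1$ |
| $\lambda_2$ and active coefficients | $\gg\sqrt{\{q(K_0+q)+\log p\}/n}$ | $\gtrsim\sqrt{\log p/n}+B_n$ and $\gg n^{-1/2}$ |
| $n\lambda_1\min_kn_k$ | $\gg\sqrt{\log n}$ | $>\omega$ |

For losses and errors satisfying (C1) and (C2), their hypotheses imply all of ours. For instance, with $q=n^{0.3}$ and $p=n^2$, the required coefficient size falls from above $n^{-0.2}$ to order $\sqrt{\log n/n}$.

Under (S2), no separation of the intercepts is needed. For subgroups of equal size, (S2) is compatible with the lower bound on $\lambda_1$ whenever $K_0=o(n^{3/5})$.

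### 3.2 | Sharpness of the conditions

**Theorem 2.** *Let $\rho$ be $L_1$ or Huber loss. Let $n=2Nm$, where $N$ is a power of two, $m$ is even, $m\to\infty$, and $N/m\to\infty$. There are a constant $c>0$ and two sequences of designs and error laws satisfying (C1)–(C3), with*

*(a) $K_0=N+1$, $q=1$, $p=2$, and $B_n=\sqrt2N/n$;*

*(b) $K_0=1$, $q=N$, $p=N+1$, and $B_n=0$,*

*for which the following holds. For any $\lambda_1>0$, any $\lambda_2\le cN/n$, and all sufficiently large $b_n$ and $\min_{j\in A}|\beta_j^0|$, the probability that the oracle estimate is a local minimizer of (2) tends to zero. For $L_1$ loss in case (a), this conclusion also holds for any $\lambda_2$ if $n\lambda_1\min_kn_k<\omega$.*

The proof is in Appendix B. Here $N$ can have any order strictly between $\sqrt n$ and $n$. Case (a) shows that $B_n$ has the right order, and that the constant $\omega$ is exact for $L_1$ loss. Case (b) shows that tuning of order $\sqrt{\log p/n}$ can fail when $q\asymp n^{s}$ with $1/2<s<1$, even for identically distributed errors. It rests on the second-order bias of M-estimators with many parameters, a phenomenon studied by Huber[16] and Mammen.[17]

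### 3.3 | Unbounded scores and nonsmooth errors

Cheng et al also allow sub-Gaussian scores and do not assume smooth densities. For completeness, we record that a standard argument improves their tuning condition in that setting too. The growth condition below is our reading of their Assumption A5, which is stated as a continuity condition and presented as an extension of the density bounds of Wang et al.[18]

**Proposition 1.** *Let $\rho$ be convex with unique minimizer $0$, and let the errors be independent. Suppose that there are constants $c,C,t_0>0$ such that, for all $i$, $|t|\le t_0$, and $x>0$,*

$$P\{|\psi(\varepsilon_i+t)|>x\}\le2e^{-cx^2},\qquad c|t|\le|\mathrm E\psi(\varepsilon_i+t)|\le C|t|.$$

*Suppose also that $|x_{ij}|\le C$ and that $W=(G,X_A)$ satisfies $\lambda_{\min}(n^{-1}W^TW)\ge c$. Put $d=K_0+q$. If*

$$d=o(\sqrt n),\quad d+\log p=o(n\lambda_2^2),\quad\sqrt{\log n}=o\big(n\lambda_1\min_kn_k\big),\quad\lambda_1+\lambda_2=o\big(b_n\wedge\min_{j\in A}|\beta_j^0|\big),$$

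*then the oracle estimate is a local minimizer of (2) with probability tending to one.*

## 4 | DISCUSSION

Heterogeneity analysis may involve many small subgroups. Under (C1)–(C4), we have shown that their number costs nothing in the tuning rate for variable selection when errors are identically distributed within subgroups. Without that property, a term of order $B_n$ is sufficient and can be necessary.

Like the result it improves, Theorem 1 concerns a local minimizer. It does not say that this minimizer is global or that an algorithm finds it. Recovering the labels from data needs much stronger separation than local minimality does, as Stokell et al[19] pointed out for least squares and as (S2) illustrates. For $L_1$ loss, our results do not settle the range of $q$ between $n^{1/3}$ and $n^{1/2}$. Since the objective function is unchanged, we refer to Cheng et al[3] for computation, simulations, and data analysis.

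## APPENDIX A: AUXILIARY RESULTS

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\rho$ and $C_0$, and $n$ is large.

### A.1 | A criterion for local minimality

Call $u\in\mathbb R^n$ a *dual vector* if $u_i\in\partial\rho(y_i-\tilde\mu_i-x_i^T\tilde\beta)$ for all $i$, $G^Tu=0$, and $X_A^Tu=0$. One exists by optimality in (3).

**Lemma 1.** *Let $\rho$ be convex, and suppose that*

$$\min_{k\ne l}|\tilde\alpha_k-\tilde\alpha_l|>\gamma\lambda_1,\qquad\min_{j\in A}|\tilde\beta_j|>\gamma\lambda_2. \tag{4}$$

*(i) The oracle estimate is a local minimizer if some dual vector satisfies $|X_j^Tu|<n\lambda_2$ for all $j\notin A$, and $|u_i-u_j|<nn_k\lambda_1$ for all $k$ and all distinct $i,j\in G_k$.*

*(ii) If it is a local minimizer, then some dual vector satisfies $|X_j^Tu|\le n\lambda_2$ for all $j\notin A$.*

*Proof.* By (4), the penalties on between-subgroup differences and on active coefficients are locally constant. Since $G^Tu=0$,

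$$\sum_{i\in G_k}u_i(\mu_i-\tilde\mu_i)=n_k^{-1}\sum_{i<j\in G_k}(u_i-u_j)(\mu_i-\mu_j).$$

By convexity of $\rho$, the difference $Q(\mu,\beta)-Q(\tilde\mu,\tilde\beta)$ is therefore locally at least

$$\sum_k\sum_{i<j\in G_k}\Big\{P_{\lambda_1,\gamma}(|\mu_i-\mu_j|)-\frac{|u_i-u_j||\mu_i-\mu_j|}{nn_k}\Big\}+\sum_{j\notin A}\Big\{P_{\lambda_2,\gamma}(|\beta_j|)-\frac{|X_j^Tu||\beta_j|}n\Big\}.$$

Every term is nonnegative near the oracle estimate, which proves (i).

For (ii), restrict to $\mu=G\alpha$. Locally, $Q$ is at most a constant plus the average loss plus $\lambda_2\sum_{j\notin A}|\beta_j|$, with equality at the oracle estimate. The oracle estimate thus minimizes this convex function, and its optimality conditions give (ii). ∎

### A.2 | The profile score

Assume (C1) and (C2) for the rest of Appendix A. Put $\varphi_i(t)=\mathrm E\psi(\varepsilon_i+t)$, $d_i=\varphi_i'(0)$, and $t_0=1/(8C_0^2)$. Then $f_i\ge1/(2C_0)$ on $[-4t_0,4t_0]$, and $\|f_i\|_\infty\le\|f_i'\|_1\le\sqrt{C_0}$.

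The function $\varphi_i'(t)=\int f_i(s-t)\,d\psi(s)$ is nonnegative, bounded, and Lipschitz, and has integral $\omega$. Since $\psi(-t_0/2)<0<\psi(t_0/2)$,

$$\varphi_i'(t)\ge c,\qquad\operatorname{Var}\psi(\varepsilon_i+t)\ge c\qquad(|t|\le3t_0). \tag{5}$$

For a subgroup of size $m$ and $v\in\mathbb R^m$, define

$$\ell(v)=\min_a\sum_{i=1}^m\rho(v_i-a),\qquad a(v)=\inf\Big\{a:\sum_{i=1}^m\psi_-(v_i-a)\le0\Big\}.$$

Then $a(v)$ is the smallest minimizer, $\ell$ is convex, and

$$\partial\ell(v)=\Big\{u:\ \sum_iu_i=0,\ \ \psi_-(v_i-a(v))\le u_i\le\psi(v_i-a(v))\Big\}. \tag{6}$$

Let $\Psi_i(v)=\max\{u_i:u\in\partial\ell(v)\}$ be the right partial derivative. For fixed $h$, the function $\ell$ is almost surely differentiable at $\varepsilon+h$, and then $\sum_i\Psi_i(\varepsilon+h)=0$. For $v\in\mathbb R^n$, we let $\ell(v)$ denote the sum over subgroups and $\Psi(v)$ the concatenated vector.

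**Lemma 2.** *Within a subgroup, $\Psi_i$ is nondecreasing in $v_i$ and nonincreasing in every other coordinate. If $\|h\|_\infty\le\eta$, then*

$$|a(v+h)-a(v)|\le\eta,\qquad\int|\Psi_i(v+h)-\Psi_i(v)|\,dv_i\le4\omega\eta. \tag{7}$$

*In particular, $\mathrm E|\Psi_i(\varepsilon+h)-\Psi_i(\varepsilon)|\le C\eta$.*

*Proof.* The first bound holds because $a(v)$ is nondecreasing in each coordinate and $a(v+t\mathbf 1)=a(v)+t$. Convexity gives

$$\rho(v_i\vee v_i'-a\vee a')+\rho(v_i\wedge v_i'-a\wedge a')\le\rho(v_i-a)+\rho(v_i'-a').$$

Summing and minimizing yields $\ell(v\vee v')+\ell(v\wedge v')\le\ell(v)+\ell(v')$, an argument due to Topkis.[20] Together with convexity of $\ell$, this proves the monotonicity claims.

Since $\Psi$ is invariant under common shifts, both $\Psi_i(v+h)$ and $\Psi_i(v)$ lie between $\Psi_i(v-2\eta e_i)$ and $\Psi_i(v+2\eta e_i)$, where $e_i$ is the $i$th coordinate vector. The difference of these bounds integrates to at most $4\omega\eta$. ∎

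### A.3 | Fluctuations of the score

Write $U\in\Gamma(\sigma^2,b)$ if $\mathrm E\cosh(sU)\le e^{\sigma^2s^2}$ for $0\le s\le1/b$. When $b=0$, this is required for all $s$. We use four elementary facts.

**(F1)** A sum of independent centered variables bounded by $b$, with total variance at most $\sigma^2$, belongs to $\Gamma(\sigma^2,b)$. This follows from $e^x\le1+x+x^2$ for $|x|\le1$.

**(F2)** If $|U|\le\sum_{j=1}^4|U_j|$ and all $U_j\in\Gamma(\sigma^2,b)$, then $U\in\Gamma(16\sigma^2,4b)$, by convexity.

**(F3)** If $U_k\in\Gamma(\sigma_k^2,b)$ are independent, then $|\sum_k(U_k-\mathrm EU_k)|\le C\{(x\sum_k\sigma_k^2)^{1/2}+bx\}$ with probability at least $1-2e^{-x}$. Indeed, comparison with an independent copy gives $\mathrm Ee^{s(U_k-\mathrm EU_k)}\le\mathrm E\cosh(2sU_k)$, and Chernoff's bound applies.

**(F4)** If $U_1,\dots,U_L\in\Gamma(\sigma^2,b)$ with $b\le\sigma$, and $r=\log(eL)$, then $U=\max_j|U_j|\in\Gamma(7r^2\sigma^2,rb)$.

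To verify (F4), note that for $s\le1/(rb)$,

$$\mathrm E\cosh(sU)\le\{\mathrm E\cosh(rsU)\}^{1/r}\le e^{1+r\sigma^2s^2}.$$

This suffices for $s\ge s_0=1/(r\sigma)$. For $s<s_0$, monotonicity of $(\cosh x-1)/x^2$ gives $\mathrm E\cosh(sU)\le1+(s/s_0)^2(e^2-1)$.

**Lemma 3.** *For fixed $w,h\in\mathbb R^n$ with $\|h\|_\infty\le t_0$, and $x>0$,*

$$P\big\{|w^T\Psi(\varepsilon+h)-\mathrm Ew^T\Psi(\varepsilon+h)|>C\|w\|_2\sqrt x\big\}\le2e^{-x}. \tag{8}$$

*Proof.* Work in one subgroup, with $v=\varepsilon+h$ and $S(a)=\sum_i\psi_-(v_i-a)$. The function $\mathrm ES$ has a root $a^*$ with $|a^*|\le\|h\|_\infty$. By (5) and monotonicity, $|\mathrm ES(a)|\ge cm(|a-a^*|\wedge t_0)$. Hoeffding's inequality gives

$$P\{|a(v)-a^*|>t\}\le2e^{-cmt^2}\qquad(0<t\le1). \tag{9}$$

Hence $\sqrt m\,(|a(v)-a^*|\wedge1)\in\Gamma(C,0)$.

By (F2), we may assume $w\ge0$. Let

$$V=\sup_t\Big|\sum_iw_i\{1(v_i\le t)-P(v_i\le t)\}\Big|.$$

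After symmetrization and ordering of the $v_i$, this becomes a maximum of Rademacher partial sums. Lévy's inequality thus gives $V\in\Gamma(4\|w\|_2^2,0)$.

Up to an additive constant, $\psi$ and $\psi_-$ are mixtures of indicators of half-lines, with total mass $\omega$. By (6), therefore,

$$\Big|w^T\Psi(v)-\sum_iw_i\varphi_i(h_i-a^*)\Big|\le\omega V+C\|w\|_2\sqrt m\,(|a(v)-a^*|\wedge1).$$

Apply (F2), and then (F3) across subgroups. ∎

### A.4 | The mean score

**Lemma 4.** *There is a deterministic symmetric matrix $H$ with $c\Pi\preceq H\preceq C\Pi$ such that, for all $h\in\mathbb R^n$ with $\|h\|_\infty\le t_0$,*

$$\|\mathrm E\Psi(\varepsilon+h)-Hh\|_2\le C\sqrt n\,(\|h\|_\infty^2+B_n).$$

*Proof.* Put $\eta=\|h\|_\infty$ and $M(h)=\mathrm E\Psi(\varepsilon+h)$. We construct one diagonal block of $H$ for each subgroup. It suffices to make the coordinatewise error $O(\eta^2)$ for subgroups outside $\mathcal H$, and $O(\eta^2+1/m)$ for subgroups of size $m$ in $\mathcal H$. For $m=1$, we have $\Psi=0$ and take the zero block.

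*Case 1: $m\ge2$ and the errors have a common density $f$.* The function $M_i$ is continuously differentiable, with

$$\partial_jM_i(h)=-\int\Psi_i(v+h)f'(v_j)\prod_{l\ne j}f(v_l)\,dv.$$

These derivatives are bounded by $C$. Integrating first over $v_i$ and using (7) gives

$$|\partial_jM_i(h)-\partial_jM_i(0)|\le4\omega\eta\max\{\|f'\|_\infty,\|f\|_\infty\|f'\|_1\}\le C\eta.$$

Let $h^{ij}$ be $h$ with coordinates $i$ and $j$ interchanged. Exchangeability gives $M_j(h)=M_i(h^{ij})$. Since $h-h^{ij}=(h_i-h_j)(e_i-e_j)$, integration along this segment yields

$$M_i(h)-M_j(h)=\bar d\,(h_i-h_j)+O(\eta^2),\qquad\bar d=\partial_1M_1(0)-\partial_2M_1(0).$$

Average over $j$ and use $\sum_jM_j(h)=0$. This gives the required approximation, with block $\bar d\,(I-\mathbf 1\mathbf 1^T/m)$.

It remains to show that $\bar d\ge c$. Let $g(x)=\mathrm E\Psi_1(x,\varepsilon_2,\dots,\varepsilon_m)$. By Lemma 2, $g$ is nondecreasing and $\partial_2M_1(0)\le0$. Hence

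$$\bar d\ge\int f\,dg\ge\frac{g(4t_0)-g(-4t_0)}{2C_0}.$$

By monotonicity of $\Psi_1$, it suffices to find an event of probability at least $c$ on which $\Psi_1\ge c$ at $x=4t_0$ and $\Psi_1\le0$ at $x=-4t_0$.

If $m$ exceeds a constant $m_0$, then (5) and Hoeffding's inequality show that, with probability at least $1/2$,

$$\sum_{j\ge2}\psi_-(\varepsilon_j-t_0)<-\omega,\qquad\sum_{j\ge2}\psi_-(\varepsilon_j+t_0)>\omega.$$

On this event the fitted intercept lies in $[-t_0,t_0]$ for every $x$, and (6) gives the claim.

If $m\le m_0$, use the event that $|\varepsilon_j|\le t_0$ for all $j\ge2$. Take $x=4t_0$. If the fitted intercept is at most $2t_0$, then $\Psi_1\ge\psi(t_0)>0$. Otherwise every $u$ in (6) has $u_j\le\psi(-t_0)$ for $j\ge2$, so $\Psi_1\ge-\psi(-t_0)>0$. The reflected argument gives $\Psi_1<0$ at $x=-4t_0$.

*Case 2: arbitrary densities.* Use $v$, $S$, and $a^*$ from the proof of Lemma 3. We first show that

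$$|M_i(h)-\mathrm E\varphi_i(h_i-a(v))|\le C_1/m. \tag{10}$$

Let $S_i(a)=\sum_{j\ne i}\psi_-(v_j-a)$ and define the extended real numbers

$$a^-=\inf\{a:S_i(a)\le\omega\},\qquad a^+=\inf\{a:S_i(a)\le-\omega\}.$$

They are independent of $\varepsilon_i$ and satisfy $a^-\le a(v)\le a^+$. By (6), both terms on the left of (10) lie between $\mathrm E\varphi_i(h_i-a^+)$ and $\mathrm E\varphi_i(h_i-a^-)$. Their difference is thus at most

$$\int\varphi_i'(h_i-a)P(a^-<a<a^+)\,da\le\int\varphi_i'(h_i-a)P\{|S(a)|\le2\omega\}\,da.$$

We use the inequality of Bikelis:[21] for independent centered $\zeta_j$ with total variance $s^2>0$,

$$\Big|P\Big(\sum_j\zeta_j\le sx\Big)-\Phi(x)\Big|\le\frac{C\sum_j\mathrm E|\zeta_j|^3}{s^3(1+|x|)^3},$$

where $\Phi$ is the standard normal distribution function. For $|a-a^*|\le t_0$, we have $\operatorname{Var}S(a)\asymp m$ and $|\mathrm ES(a)|\ge cm|a-a^*|$. It follows that

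$$P\{|S(a)|\le2\omega\}\le Cm^{-1/2}(1+\sqrt m\,|a-a^*|)^{-3}.$$

For all other $a$, Hoeffding's inequality bounds this probability by $Ce^{-cm}$. Since $\varphi_i'$ is bounded and has integral $\omega$, we obtain (10).

For later use, note that $C_1$ depends only on $\rho$, on $\sup_{i,t}\varphi_i'(t)$, and on a lower bound for the densities on a fixed interval around zero.

Now let $\bar a$ be $a(v)$ truncated to $[-1,1]$. By (9), $\mathrm E\bar a^2\le C(\eta^2+1/m)$. Since $\varphi_i$ is bounded, vanishes at zero, and has a Lipschitz derivative, (10) gives

$$M_i(h)=d_i(h_i-\mathrm E\bar a)+O(\eta^2+1/m).$$

Summing over $i$ shows that $\mathrm E\bar a=\sum_jd_jh_j/\sum_jd_j+O(\eta^2+1/m)$. Take the block with entries $d_i1(i=j)-d_id_j/\sum_ld_l$. Its quadratic form is $\min_t\sum_id_i(h_i-t)^2$, and $c\le d_i\le C$. ∎

### A.5 | Increments of the score

**Lemma 5.** *Let $w,h\in\mathbb R^n$ be fixed, with $\|h\|_\infty\le\eta$ and $1/n\le\eta\le t_0$. Put $Y=w^T\{\Psi(\varepsilon+h)-\Psi(\varepsilon)\}$. With probability at least $1-2e^{-x}$,*

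$$|Y-\mathrm EY|\le C\log n\,\Big(\|w\|_2\sqrt{\eta^{1+\kappa}x}+\|w\|_\infty\eta^\kappa x\Big)+C\eta^2\|w\|_1.$$

*Proof.* Until the last paragraph, restrict all vectors to one subgroup of size $m$ on which $w\ne0$. Put

$$\tau=\eta^\kappa\ge\eta,\qquad r=\log n,\qquad\sigma^2=\tau\eta\|w\|_2^2,\qquad b=\tau\|w\|_\infty.$$

Let $D=\Psi(\varepsilon+h)-\Psi(\varepsilon)$, $a_0=a(\varepsilon)$, and $a_h=a(\varepsilon+h)$. By (6), Lemma 2, and (9),

$$|D_i|\le\psi(\varepsilon_i-a_0+3\eta)-\psi(\varepsilon_i-a_0-3\eta)\le C\tau,\qquad\mathrm E|D_i|\le C\eta,\qquad P(|a_0|>1)\le2e^{-cm}.$$

We treat separately the set of large weights $\mathcal L=\{i:\tau w_i^2>\eta\|w\|_2^2\}$, which has at most $\tau/\eta$ elements.

*Large weights.* Let $U=\sum_{\mathcal L}w_iD_i$ and $T=\tau^{-1}\sum_{\mathcal L}|D_i|$. On $\{|a_0|\le1\}$, $T$ is at most the maximum of

$$T_g=\tau^{-1}\sum_{i\in\mathcal L}\{\psi(\varepsilon_i-g+4\eta)-\psi(\varepsilon_i-g-4\eta)\}$$

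over an $\eta$-net of $[-1,1]$ with at most $Cn$ points $g$. Each $T_g$ is a sum of independent variables in $[0,C]$ with total mean at most $C$, so $\mathrm Ee^{T_g}\le C$. Also, $T\le Cm$ always. Hence $\mathrm Ee^{c_1T}\le Cn$ for a small constant $c_1>0$, and $\|e^{c_1T/r}\|_{L^r}\le C$.

We have $|U|\le bT$, and $U^2\le\tau T\sum_iw_i^2|D_i|$ by the Cauchy–Schwarz inequality. Use $\cosh x-1\le x^2e^{|x|}$ and Hölder's inequality. For $s\le c_1/(2rb)$, they give

$$\mathrm E\cosh(sU)-1\le Cs^2\tau r\sum_iw_i^2\,\mathrm E\big(|D_i|e^{c_1T/r}\big)\le Cs^2\tau r\|w\|_2^2\,\eta^{1-1/r}.$$

Since $\eta^{-1/r}\le e$, we conclude that $U\in\Gamma(Cr\sigma^2,Crb)$.

*Remaining weights.* Subtract a common constant from all coordinates of $w1_{\mathcal L^c}$ to obtain $w'$ with $\sum_id_iw_i'=0$. Since $\sum_iD_i=0$ almost surely, $w^TD=U+w'^TD$. The subtraction increases the $\ell_1$, $\ell_2$, and $\ell_\infty$ norms by at most a constant factor. In particular,

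$$b':=\tau\|w'\|_\infty\le C\min(b,\sigma).$$

Consider the at most $Cn^4$ pairs $g_0,g_1\in\eta^2\mathbb Z$ with $|g_0|\le2$ and $|g_1-g_0|\le3\eta$. With $\delta_i=\eta^2\operatorname{sign}(w_i')$, define

$$V_\pm(g_0,g_1)=\sum_iw_i'\{\psi(\varepsilon_i+h_i-g_1\pm\delta_i)-\psi(\varepsilon_i-g_0\mp\delta_i)\}.$$

Each expression in braces is bounded by $C\tau$ and has absolute mean at most $C\eta$. By (F1) and (F4), the maximum $V$ of $|V_\pm-\mathrm EV_\pm|$ over all pairs and both signs belongs to $\Gamma(Cr^2\sigma^2,Crb)$. Since $\varphi_i'$ is Lipschitz and $\sum_id_iw_i'=0$,

$$\mathrm EV_\pm(g_0,g_1)=\sum_iw_i'd_ih_i+O\{\|w\|_1\eta(|g_0|+\eta)\}.$$

On $\{|a_0|\le1\}$, choose a pair with $|g_0-a_0|<\eta^2$ and $|g_1-a_h|<\eta^2$. Then $V_-\le w'^TD\le V_+$ by (6). On the complement, use $|D_i|\le C\tau$. Altogether,

$$\Big|w^TD-\sum_iw_i'd_ih_i\Big|\le|U|+V+C\sigma\sqrt m\,(|a_0|\wedge1)+Cb'm1(|a_0|>1)+C\eta^2\|w\|_1.$$

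By (9), the third term is in $\Gamma(C\sigma^2,0)$. The fourth is in $\Gamma(C\sigma^2,Cb)$, because for $s$ below a small constant,

$$\mathrm E\cosh\{sm1(|a_0|>1)\}-1\le2s^2m^2e^{(s-c)m}\le Cs^2.$$

By (F2), the contribution of each subgroup to $Y$ is the sum of a constant, a variable in $\Gamma(Cr^2\sigma^2,Crb)$, and a remainder bounded by $C\eta^2\|w\|_1$. Applying (F3) across subgroups completes the proof. ∎

## APPENDIX B: PROOFS OF THE MAIN RESULTS

### B.1 | Proof of Theorem 1

*Step 1: Normalization.* Let $J=n^{-1}X_A^THX_A$, $Z=\Pi X_AJ^{-1/2}$, and $\tilde\theta=J^{1/2}(\tilde\beta_A-\beta_A^0)$. By (C3) and Lemma 4,

$$\|J^{-1/2}\|\le C,\qquad Z^THZ=nI,\qquad\|Z\|\le C\sqrt n,$$

and every row of $Z$ has Euclidean norm at most $C\sqrt q$. Since $\ell$ is invariant under subgroup shifts, $\tilde\theta$ minimizes $\ell(\varepsilon-Z\theta)$, and every dual vector lies in $\partial\ell(\varepsilon-Z\tilde\theta)$.

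Put $\theta^*=n^{-1}Z^T\Psi(\varepsilon)$. For fixed $w$ with $\|w\|_2\le C\sqrt n$, Lemmas 3 and 4 give

$$n^{-1}|w^T\Psi(\varepsilon)|\le C(\sqrt{x/n}+B_n)\quad\text{with probability at least }1-2e^{-x}. \tag{11}$$

For a constant $C_2\geq 1$ to be chosen, define

$$s_n=n^{-1/2}+B_n,\qquad\eta_0=\sqrt q\,(\sqrt{\log n/n}+B_n),\qquad\eta=C_2\eta_0,\qquad\Theta=\{\theta:\|Z\theta\|_\infty\le\eta/2\}.$$

By (C4), $\eta\to0$. Applying (11) with $x=2\log n$ in the direction of each row of $Z$ and of $X_AJ^{-1/2}$ shows that, with probability tending to one,

$$\|Z\theta^*\|_\infty+\|X_AJ^{-1/2}\theta^*\|_\infty\le C\eta_0. \tag{12}$$

*Step 2: A uniform expansion for all subgradients.* For $\|w\|_2\le C\sqrt n$ and $\|w\|_\infty\le C\sqrt q$, let

$$R(w)=\sup_{\theta\in\Theta}\ \sup_{u\in\partial\ell(\varepsilon-Z\theta)}n^{-1}\big|w^T\{u-\Psi(\varepsilon)+HZ\theta\}\big|.$$

We claim that, for any deterministic family of at most $e^{Cq\log n}$ such vectors,

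$$\max_wR(w)\le Cs_n \tag{13}$$

with probability tending to one, where $C$ does not depend on $C_2$.

The set $\Theta$ lies in the unit ball. It therefore has a subset $\mathcal N$ with $\log|\mathcal N|\le Cq\log n$ such that every $\theta\in\Theta$ has some $\theta'\in\mathcal N$ with $\|Z(\theta-\theta')\|_\infty\le n^{-4}$. Put $t=n^{-2}$ and $h=-Z\theta'+tw$, so that $\|h\|_\infty\le\eta$.

The function $\ell$ is convex and $\omega n$-Lipschitz in the supremum norm. Almost surely, it is differentiable at all the finitely many points $\varepsilon+h$. Thus every $u\in\partial\ell(\varepsilon-Z\theta)$ satisfies

$$\begin{aligned}w^Tu&\le t^{-1}\{\ell(\varepsilon-Z\theta+tw)-\ell(\varepsilon-Z\theta)\}\\&\le t^{-1}\{\ell(\varepsilon+h)-\ell(\varepsilon+h-tw)\}+2\omega/n\\&\le w^T\Psi(\varepsilon+h)+2\omega/n.\end{aligned}$$

For $Y$ as in Lemma 5, Lemma 4 gives $\mathrm EY=-w^THZ\theta+O\{n(\eta^2+B_n)\}$. Apply Lemma 5 with $x=Cq\log n$, and take a union bound over $\mathcal N$ and the vectors $\pm w$. We obtain

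$$\max_wR(w)\le C\Big\{B_n+\eta^2+\Big(\frac{\eta^{1+\kappa}q\log^3n}n\Big)^{1/2}+\frac{\eta^\kappa q^{3/2}\log^2n}n\Big\}.$$

By (C4), $\eta^2/s_n=O(q\log n/\sqrt n+qB_n)=o(1)$, and

$$\Delta_n:=q^{(3+\kappa)/2}n^{-(1+\kappa)/2}\log^4n\to0.$$

Since $\eta\le C_2s_n\sqrt{q\log n}$ and $s_n\ge n^{-1/2}$, the last two terms in braces are $O(s_n\Delta_n^{1/2})$ and $O(s_n\Delta_n)$. This proves (13).

If $\log p\le q\log n$, then (13) applies to the columns $X_j$. Otherwise, repeat the argument with $x=C\log p$, using Lemma 3 for each of the two terms of $Y$ in place of Lemma 5. In either case, with probability tending to one,

$$\max_jR(X_j)\le C(s_n+\sqrt{\log p/n}). \tag{14}$$

*Step 3: Location of the oracle estimate.* Apply (13) to $w=Ze$, with $e$ in a $1/2$-net of the unit sphere of $\mathbb R^q$. For a constant $C_3$ not depending on $C_2$,

$$\|n^{-1}Z^Tu+\theta-\theta^*\|_2\le C_3s_n\qquad\text{for all }\theta\in\Theta,\ u\in\partial\ell(\varepsilon-Z\theta).$$

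By (12), we can choose $C_2$ so that the ball of radius $2C_3s_n$ around $\theta^*$ lies in $\Theta$. On its boundary, every subgradient $-Z^Tu$ of $\theta\mapsto\ell(\varepsilon-Z\theta)$ has positive inner product with $\theta-\theta^*$. By convexity, all minimizers lie in the ball. Hence, with probability tending to one,

$$\|\tilde\theta-\theta^*\|_2\le2C_3s_n. \tag{15}$$

Together with (11) and a union bound over the $q$ coordinates, this proves the stated bound on $\|\tilde\beta-\beta^0\|_\infty$.

*Step 4: Variable selection.* Let $u$ be a dual vector, and put $w_j=X_j-n^{-1}ZZ^THX_j$. Since $\|Z^THX_j\|_2\le Cn$, we have $\|w_j\|_2\le C\sqrt n$. By (14) and (15),

$$\max_jn^{-1}|X_j^Tu-w_j^T\Psi(\varepsilon)|\le C(s_n+\sqrt{\log p/n}).$$

Use (11) with $x=\log p+\sqrt n\lambda_2$. With probability tending to one,

$$\max_jn^{-1}|X_j^Tu|+\|\tilde\beta-\beta^0\|_\infty\le C(\sqrt{\log p/n}+B_n)+o(\lambda_2)<\lambda_2,$$

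provided $C_*$ is large. This verifies the inactive-score condition of Lemma 1(i) and the second part of (4). Within subgroups, $|u_i-u_j|\le\omega<nn_k\lambda_1$.

*Step 5: Separation of the fitted intercepts.* By (7), (12), and (15),

$$\max_k|\tilde\alpha_k-\alpha_k^0-a_k|\le\|X_A(\tilde\beta_A-\beta_A^0)\|_\infty\le C\eta_0.$$

Thus (S1) implies the first part of (4) with probability tending to one.

Suppose instead that (S2) holds. Adding $t$ to all errors in $G_k$ adds $t$ to $\tilde\alpha_k$ and changes no other estimate. The Fisher information bound gives $\|\sqrt{f_i(\cdot-t)}-\sqrt{f_i}\|_2^2\le C_0t^2/4$. Squared Hellinger distance is subadditive over products, so the shift changes the joint law by at most $|t|\sqrt{C_0n_k}$ in total variation. With $T=\tilde\alpha_k-\tilde\alpha_l$, it follows that

$$P(|T|\le\gamma\lambda_1)\le P(T\le\gamma\lambda_1)-P(T+3\gamma\lambda_1\le\gamma\lambda_1)\le C\gamma\lambda_1\sqrt{n_k}.$$

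The sum over pairs is at most $C\gamma\lambda_1K_0^{3/2}n^{1/2}\to0$. In both cases, Lemma 1(i) completes the proof. ∎

### B.2 | Proof of Theorem 2

*Step 1: A block with a biased score.* Let $z\in\{-1,1\}^m$ have sum zero. Give $\varepsilon_i$ a density $f$ when $z_i=1$, and the reflected density $f(-\cdot)$ when $z_i=-1$. We find a fixed smooth $f$ satisfying (C2) such that

$$\mathrm Ez^T\Psi(\varepsilon)\ge1\qquad\text{for all large even }m. \tag{16}$$

Let $\varphi(t)=\int\psi(x+t)f(x)\,dx$. We construct densities, indexed by $\nu\ge1$, with

$$\varphi(0)=0,\qquad f\ge0.1\text{ on }[-1,1],\qquad\varphi'\le1,\qquad\varphi''(0)\to\infty\text{ as }\nu\to\infty.$$

For $L_1$ loss, take $f(x)=\phi(x)-g(\nu x)$. Here $\phi$ is the standard normal density, and $g$ is smooth, odd, and supported in $[-1,1]$, with $|g|\le0.1$, $\int_0^1g=0$, and $g'(0)>0$. Then $\varphi'(t)=2f(-t)$ and $\varphi''(0)=2\nu g'(0)$.

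For Huber loss, take the density of

$$\tfrac12\mathrm N(0,1)+\pi_\nu\mathrm N(-\xi,\nu^{-2})+(\tfrac12-\pi_\nu)\mathrm N(\xi,1),\qquad\pi_\nu=\frac{\chi_1}{2(\chi_1+\chi_\nu)},$$

where $\chi_\nu\in(0,\xi]$ is the mean of $\psi$ under $\mathrm N(\xi,\nu^{-2})$. Then $\varphi(0)=0$, $\pi_\nu\ge\chi_1/(4\xi)$, and $\varphi''(0)=f(-\xi)-f(\xi)\to\infty$.

For both families, the constant $C_1$ in (10) does not depend on $\nu$. The reflected density has mean score $-\varphi(-t)$. With $a=a(\varepsilon)$, inequality (10) therefore gives

$$\mathrm Ez^T\Psi(\varepsilon)\ge\frac m2\,\mathrm E\{\varphi(a)+\varphi(-a)\}-C_1.$$

Fix $\nu$, and let $\bar a$ be $a$ truncated to $[-1,1]$. Then $\varphi(a)+\varphi(-a)=\varphi''(0)\bar a^2+O(|\bar a|^3)$, and $\mathrm E|\bar a|^3=O(m^{-3/2})$ by (9).

Since $\{a>t\}=\{S(t)>0\}$, the central limit theorem shows that $\sqrt m\,a$ is asymptotically normal with variance $\operatorname{Var}\psi(\varepsilon_1)/\varphi'(0)^2$. This variance is at least some $c_2>0$ not depending on $\nu$. Fatou's lemma gives

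$$\liminf_m\mathrm Ez^T\Psi(\varepsilon)\ge c_2\varphi''(0)/2-C_1.$$

A sufficiently large fixed $\nu$ proves (16).

In both models below, divide the first $n/2$ subjects into $N$ blocks of size $m$, each with signs $z$. The set of estimation errors of the minimizers in (3) is compact and does not depend on the true parameters. Hence (4) holds with probability tending to one for sufficiently large signals. By Lemma 1(ii), it suffices to show that, with probability tending to one, every dual vector has inactive score at least $c'N$ for some constant $c'>0$.

*Step 2: Model (a).* Each block is a subgroup with the errors of Step 1. The other $n/2$ subjects form one subgroup with standard normal errors. The active covariate is zero on the blocks and takes the values $\pm1$ equally often on the last subgroup. The inactive covariate $X_2$ equals $z$ on each block and zero elsewhere. Then (C3) holds and $B_n^2=N/(nm)=2N^2/n^2$.

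On the blocks, every dual vector almost surely equals $\Psi(\varepsilon)$. By (16) and Lemma 3, $X_2^Tu\ge N-O_P(\sqrt n)$. Since $N/\sqrt n\to\infty$, the claim follows.

For the assertion about $\lambda_1$, use $L_1$ loss and increase $\mu_i$ by a small $t>0$ for the $m/2$ subjects with positive residuals in one block. Under (4), the objective changes by at most $-tm/(2n)+\lambda_1tm^2/4$. This is negative when $nm\lambda_1<2=\omega$.

*Step 3: Model (b).* There is one subgroup, and all errors have density $f$. In block $k$, let $x_{i,A}^T$ be $z_i$ times the $k$th row of an $N\times N$ Hadamard matrix. Put $x_{i,A}=0$ for $i>n/2$. Then $X_A^T\mathbf 1=0$ and $X_A^TX_A=(n/2)I$, so (C3) holds. The inactive covariate is the indicator of $i\le n/2$, and its score is $T=\sum_{i\le n/2}u_i$.

The Hadamard matrix is invertible, so each block has a free coefficient on $z$. Since $\rho$ is even, minimizing over these coefficients at intercept error $s$ leaves $L_1(s)+L_2(s)$, where

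$$L_1(s)=\sum_{\text{blocks}}\ell\big((z_i\varepsilon_i-sz_i)_i\big),\qquad L_2(s)=\sum_{i>n/2}\rho(\varepsilon_i-s),$$

and $\ell$ is the profile loss on $\mathbb R^m$. At $\tilde s=\tilde\alpha_1-\alpha_1^0$, every dual vector satisfies $-T\in\partial L_1(\tilde s)$ and $T\in\partial L_2(\tilde s)$.

Take $s_*=\delta/m$ for a small constant $\delta>0$. The variables $z_i\varepsilon_i$ have the laws used in Step 1. By (16), Lemma 2, and (5),

$$-\mathrm EL_1'(s_*)\ge N-Cns_*\ge N/2,\qquad\mathrm EL_2'(s_*)\ge cns_*=2c\delta N.$$

Both derivatives have fluctuations $O_P(\sqrt n)$, by Lemma 3 and Hoeffding's inequality. By convexity, $T\ge-L_1'(s_*)$ if $\tilde s\le s_*$, and $T\ge L_2'(s_*)$ if $\tilde s\ge s_*$. Hence $T\ge c'N$ with probability tending to one. ∎

### B.3 | Proof of Proposition 1

Here constants may depend on those in the proposition. Let $w_i^T$ be the rows of $W$, let $\theta$ denote the error in $(\alpha,\beta_A)$, and put $\Theta_R=\{\theta:\|W\theta\|_2\le R\sqrt d\}$. On this set, $\|W\theta\|_\infty\le CRd/\sqrt n\to0$.

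On $|s|\le t_0/2$, the function $s\mapsto\rho(\varepsilon_i-s)-\rho(\varepsilon_i)$ has mean at least $cs^2/2$ and Lipschitz constant $F_i=|\psi(\varepsilon_i+t_0)|+|\psi(\varepsilon_i-t_0)|$. Let $L(\theta)$ be the sum of these functions at $s=w_i^T\theta$, and let $P_W$ be the projection onto the columns of $W$. Symmetrization and the contraction inequality[22] give

$$\mathrm E\sup_{\Theta_R}|L-\mathrm EL|\le CR\sqrt d\,\Big\{\sum_i(P_W)_{ii}\mathrm EF_i^2\Big\}^{1/2}\le CRd.$$

On the boundary of $\Theta_R$, we have $\mathrm EL\ge cR^2d/2$. By convexity, the oracle error lies in $\Theta_R$ with probability at least $1-C/R$. It is therefore $O_P(\sqrt{d/n})=o_P(\lambda_2)$, and (4) holds with probability tending to one.

When the oracle error lies in $\Theta_R$, every dual vector satisfies

$$\|u-\psi(\varepsilon)\|_1\le\sup_{\theta\in\Theta_R}\sum_i\big\{\psi(\varepsilon_i+|w_i^T\theta|+n^{-1})-\psi(\varepsilon_i-|w_i^T\theta|-n^{-1})\big\}.$$

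For each $\theta$, the sum has mean at most $CR\sqrt{nd}$. Each of the two terms in braces is a monotone transform of a maximum or minimum of two affine functions. It thus ranges over a VC-subgraph class of index $O(d)$ with envelope $F_i$. The entropy bound for such classes[23] bounds the expected uniform deviation by $C(d\sum_i\mathrm EF_i^2)^{1/2}\le C\sqrt{nd}$. Consequently,

$$\max_j|X_j^Tu|\le\max_j|X_j^T\psi(\varepsilon)|+C\|u-\psi(\varepsilon)\|_1=O_P\big(\sqrt{n(d+\log p)}\big)=o_P(n\lambda_2).$$

Finally, $\max_i|u_i|\le\max_iF_i=O_P(\sqrt{\log n})$ on the same event, so Lemma 1(i) applies. ∎
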